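\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\mainmatter
\title{Local Maxima in Bandits with an Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the graphical bandit model of Di Castro, Gentile and Mannor, the nodes of a
graph have hidden values, and sampling an edge gives a noisy observation of the
difference between its ends. We ask how many samples it takes to find a node
that no neighbor beats by more than $\epsilon$. On planar graphs of bounded
degree, $\mathrm{polylog}(n)/\epsilon^2$ samples suffice. Over all $n$-node
graphs of bounded degree, and for small $\epsilon$, the worst-case answer is
$n^{\alpha\pm o(1)}/\epsilon^2$, with the irrational exponent
$\alpha=(3-\sqrt3)/6=0.2113\ldots$
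\end{abstract}

\section{Introduction}
A decision maker faces $n$ alternatives of unknown value. A known graph lists
the pairs that may be compared, and each comparison returns a noisy difference
of two values. Di Castro, Gentile and Mannor \cite{dgm} introduced this model
and showed that about $nD/\epsilon^2$ comparisons, up to logarithms, identify
an $\epsilon$-optimal node in a graph of diameter $D$.

Their algorithm for general networks uses local maxima as intermediate
candidates. A local maximum is also a natural goal in itself. Think of a
website that may test a page layout only against certain variants of it. A
layout that no permitted test would improve is a reasonable place to stop. In a
graph of bounded degree such a node can be checked with $O(1/\epsilon^2)$
samples, however large the graph is. How much more does it cost to find one?

On lines, trees and planar graphs we show that the overhead is
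polylogarithmic. Our main result determines its worst-case exponent. Let
$T(G,\epsilon)$ be the least number of samples that suffices to find, with
probability $2/3$, a node of $G$ that no neighbor beats by more than
$\epsilon$.

\begin{theorem}\label{t:main}
Let $\alpha=(3-\sqrt3)/6$ and fix $\Delta\ge3$. Every connected $n$-node graph
of maximum degree at most $\Delta$ satisfies
\[
T(G,\epsilon)\le n^{\alpha+o(1)}/\epsilon^2
\qquad\text{for all }0<\epsilon\le1 .
\]
For every large $n$, some connected $n$-node graph of maximum degree $3$
satisfies
\[
T(G,\epsilon)\ge n^{\alpha-o(1)}/\epsilon^2
\qquad\text{for all }0<\epsilon\le n^{-1/4}.
\]
The $o(1)$ terms do not depend on $\epsilon$.
\end{theorem}

The exponent comes from the feature that distinguishes this model: comparing
two nodes at distance $d$ to accuracy $a$ takes about $(d/a)^2$ samples. Long
paths therefore conceal large differences in value, and we build hard networks
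by joining smaller hard networks with long paths. If one generation needs
$C^\beta$ nodes to force $C/\epsilon^2$ samples, the next needs only
$C^{6-6/\beta}$. Our algorithm obeys the same recursion from the other side.
The two meet at the fixed point $\beta=3+\sqrt3=1/\alpha$.

\smallskip\noindent{\bf Related work.}
Global identification in this model is a transductive linear bandit problem
\cite{fiez}. Local search has mostly been studied with exact access to node
values. There, Aldous's random warm start \cite{aldous} uses $O(\sqrt n)$
queries on graphs of bounded degree. This is nearly optimal on expanders
\cite{bcr} and even on the planar grid \cite{sunyao}. Those lower bounds do not
conflict with our results, because their instances have polynomially small
$\epsilon$ once edge differences are scaled to $[-1,1]$. Nguyen et al.\
\cite{nguyen} analyze ascent with noisy node values under convexity
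assumptions. We know of no earlier analysis of local search from noisy edge
differences.

Several of our tools are borrowed. Random warm starts are from \cite{aldous},
recursion over separators is from \cite{ltt}, and sampling to a gap-dependent
accuracy is as in \cite{emm}. Penalizing distance is the idea of Ekeland's
principle \cite{ekeland}. Bubeck and Mikulincer \cite{bm} let such a penalty
drift slowly in order to trap a gradient flow, and Section~\ref{s:planar} is a
graph analogue of their method. Related randomized algorithms that see exact
gradients but no values appear in \cite{cbs,zss}. Our lower bound resamples the
tail of a hidden path, following Aaronson \cite{aaronson}, and uses layers like
Zhang's clock \cite{zhang}. The new ingredients are the nested construction and
an algorithm whose cost depends only on a weighted volume.

\smallskip\noindent{\bf Content of the paper.}
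Section~\ref{s:model} gives the model and the basic estimates.
Section~\ref{s:planar} treats lines, trees and planar graphs.
Sections~\ref{s:net} and~\ref{s:lower} prove the two halves of
Theorem~\ref{t:main}, and Section~\ref{s:disc} lists open questions.

\section{Model and Preliminaries}\label{s:model}

\subsection{The Local Graphical Bandit Problem}
Let $G=(V,E)$ be a known connected graph with $n\ge2$ nodes and maximum degree
$\Delta$. Node $v$ has an unknown value $r_v\in\mathbb R$. Sampling the edge
$(u,v)$ returns an independent variable in $[-1,1]$ with mean $r_v-r_u$. A node
$u$ is an \emph{$\epsilon$-local maximum} if $r_v\le r_u+\epsilon$ for every
neighbor $v$. We assume $\epsilon\le1$ and $\delta\le1/3$.

\begin{definition}
An algorithm is \emph{locally $(\epsilon,\delta)$-PAC} with sample complexity
$T$ if, on every instance, it takes at most $T$ samples and outputs an
$\epsilon$-local maximum with probability at least $1-\delta$.
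\end{definition}

We often work inside a connected induced subgraph $H$. Distances $d$ and closed
balls $B(x,\rho)$ then refer to $H$.

\subsection{Tests and Their Cost}
Put $f=2r/\epsilon$. A \emph{test} of $(u,v)$ with \emph{tolerance} $a$ returns
$f(v)-f(u)$ with error at most $a$. We define its \emph{cost} to be
$d(u,v)^2/a^2$.

\begin{lemma}\label{l:test}
A test of cost $c$ can be performed with $O(c\,\epsilon^{-2}\log(1/\delta'))$
samples and failure probability at most $\delta'\le1/2$.
\end{lemma}
\begin{proof}
Let $d=d(u,v)$. If $a\epsilon/2\ge d$, return $0$, which is correct since
$|r_v-r_u|\le d$. Otherwise sample a uniformly random edge of a shortest path
from $u$ to $v$ and multiply the result by $d$. This variable lies in $[-d,d]$
and has mean $r_v-r_u$. By Hoeffding's inequality it suffices to average
$\lceil8d^2(a\epsilon)^{-2}\ln(2/\delta')\rceil$ copies. \qed
\end{proof}

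As long as nothing fails, our algorithms perform $n^{O(1)}$ tests. We therefore
take $\delta'=\delta/n^{O(1)}$, assume that all tests are correct, and bound
their total cost. An algorithm that reaches its claimed sample bound is halted.

A move from $u$ to $v$ has \emph{slope} $\gamma$ if
$f(v)-f(u)\ge\gamma\,d(u,v)$. If this holds in a subgraph with $\gamma\ge0$, it
also holds in the larger graph. We use two kinds of moves.

A \emph{plain step} tests each neighbor in $H$ with tolerance $1/2$, at total
cost at most $4\Delta$. If some estimate exceeds $3/2$, it moves there and
gains more than $1$. Otherwise it certifies an $\epsilon$-local maximum of $H$.

A \emph{selection with slope $\gamma$} at $x$ uses estimates, accurate to
within $a$ on a set $S$, of
\[
g(v)=f(v)-f(x)-\gamma\,d(x,v).
\]
Call the estimates $\hat g$ and let $\theta=\max\{0,\max_S\hat g-a\}$. The
selection moves to a maximizer $x'$ of $\hat g$ if $\theta>0$, and stays at
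$x'=x$ otherwise. Thus
\begin{equation}\label{e:select}
g(x')\ge\theta\ge0,\qquad g\le\theta+2a\ \text{ on }S .
\end{equation}
In particular the move has slope $\gamma$. By the triangle inequality, no later
move of slope $\gamma$ decreases $g$.

The next lemma estimates many values at once.

\begin{lemma}\label{l:survey}
Let $\sigma$ be a power of two. Suppose that nodes are presented one at a time,
each with an anchor within distance $\sigma$ at which $f-f(x)$ is known to
within $a/2$. Then $f-f(x)$ can be estimated to within $a$ at each node as it
arrives, at total cost
\[
O\Big(a^{-2}\log^2(2\sigma)\sum_{s=1,2,4,\dots,\sigma}s^2P_s\Big),
\]
where $P_s$ is the largest number of presented nodes at pairwise distance at
least $s$.
\end{lemma}
\begin{proof}
Keep a set $N_s$, with its own estimates, for each $s$. When $v$ arrives, go
through $s=\sigma,\sigma/2,\dots,1$ and insert $v$ into $N_s$ if
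$d(v,N_s)\ge s$. On insertion, estimate $v$ by a test with tolerance
$a/(2\log_2(2\sigma))$. The test is against the anchor if $s=\sigma$. Otherwise
it is against a nearest member of $N_{2s}$, which lies within distance $2s$.
Every node enters $N_1$, every estimate uses at most $\log_2(2\sigma)$ tests,
and $|N_s|\le P_s$. \qed
\end{proof}

\subsection{A Change of Measure Inequality}
In the lower bounds all observations are $\pm1$. Let $\mu,\mu'$ assign means in
$[-1/2,1/2]$ to the edges; they need not be differences of node values. Let
$P_\mu$ be the law of an algorithm's transcript, and $N_\mu(e)$ the expected
number of samples of $e$. One sample has KL divergence at most
$(\mu_e-\mu'_e)^2/(1-\mu_e'^2)$. The chain rule and Pinsker's inequality give
\begin{equation}\label{e:tv}
\TV(P_\mu,P_{\mu'})^2\le\sum_eN_\mu(e)\,(\mu_e-\mu'_e)^2 .
\end{equation}

\section{Linear, Tree and Planar Topologies}\label{s:planar}
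Following \cite{afgn}, a path has \emph{shortest path depth} $1$. A connected
graph has depth at most $h$ if deleting the nodes of some shortest path leaves
components of depth at most $h-1$. Trees, planar graphs and graphs excluding a
fixed minor have depth $O(\log n)$; see \cite[Section 3.1]{afgn}, which builds
on \cite{thorup,ag}.

Algorithm~\ref{a:planar} descends through such a decomposition. It makes the
current node so good that later moves cannot return to a deleted path. Let
$I=\lceil\log_2n\rceil+1$ and $\eta=1/(2hI)$.

\begin{algorithm}[ht]
\caption{The algorithm for graphs of shortest path depth $h$}\label{a:planar}
\begin{algorithmic}[1]
\STATE Set $H=G$ and $\gamma=0$, and pick any node $x$.
\LOOP
\STATE Let $P$ be the shortest path that the decomposition deletes from $H$.
\FOR{$\rho=2^{I-1},\dots,2,1$}
\STATE Estimate $f-f(x)$ on $P\cap B(x,\rho)$ to within $\eta\rho/4$.
\STATE Increase $\gamma$ by $\eta$. Update $x$ by a selection with slope
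$\gamma$ from these nodes.
\ENDFOR
\STATE Take a plain step in $H$. If it certifies $x$, output $x$.
\STATE Otherwise update $x$, and replace $H$ by the component of $H-P$
containing $x$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:planar}
Algorithm~\ref{a:planar} is locally $(\epsilon,\delta)$-PAC with sample
complexity
$O\big((h\Delta+h^3\log^5n)\,\epsilon^{-2}\log(n/\delta)\big)$.
\end{proposition}
\begin{proof}
We claim that after the round with radius $\rho$,
\begin{equation}\label{e:dom}
f(v)\le f(x)+\gamma\,d_H(x,v)+\eta\rho/2\qquad\text{for all }v\in P .
\end{equation}
Suppose the round moves from $x$ to $x'$. For $v\in P\cap B(x,\rho)$,
\eqref{e:select} gives $g(v)\le g(x')+\eta\rho/2$. In the first round this
covers all of $P$. In later rounds, the previous instance of \eqref{e:dom}
gives $g(v)\le\eta\rho-\eta\,d(x,v)\le0\le g(x')$ for the remaining $v\in P$.
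The triangle inequality now gives \eqref{e:dom} at $x'$.

We always have $\gamma\le1/2$. All later moves stay in $H$ and have slope at
least the present $\gamma$, so they preserve \eqref{e:dom} with $\rho=1$.
Hence no neighbor on $P$ ever beats the current node by more than $1$. In
particular, a plain step that moves lands outside $P$, so the algorithm stops
within $h$ iterations. When it stops, the neighbors of $x$ in $H$ have been
checked, and all its other neighbors lie on earlier paths. The output is
therefore correct.

Since $P$ is a shortest path, Lemma~\ref{l:survey} applies with $\sigma=\rho$
and $P_s\le1+2\rho/s$. Each of the at most $hI$ rounds thus costs
$O(I^2/\eta^2)$. The plain steps cost $O(h\Delta)$. \qed
\end{proof}

For planar and minor-free graphs this is optimal up to logarithms, because
every graph needs $\Omega(\Delta/\epsilon^2)$ samples when $\epsilon\le1/12$.
To see this, let $v$ have degree $\Delta$ and take $r=-2\epsilon\,d(v,\cdot)$,
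so that $v$ is the only valid answer. The edges at some neighbor of $v$ are
sampled at most $2T/\Delta$ times in expectation. Raising that neighbor by
$4\epsilon$ makes $v$ invalid, and \eqref{e:tv} gives
$1/9\le32\epsilon^2T/\Delta$.

\section{Network Sample Complexity}\label{s:net}
For general graphs we build a sequence of algorithms, each calling the previous
one. Their exponents are $1/\beta_k$, where
\[
\beta_0=1,\quad\beta_1=2,\quad\beta_2=3,\qquad
\beta_k=6-6/\beta_{k-1}\quad(k\ge3).
\]
This sequence increases to $3+\sqrt3$. Fix a depth $K$, and let $2^J$ be the
least power of two above $2^{K+3}n^2$. All radii are powers of two in
$[1,2^J]$. The symbol $\lesssim$ hides a factor $c(\Delta\log(n/\delta))^c$,
with $c$ depending only on $K$.

\subsection{Climbs}
\begin{definition}
Let $0\le k\le K$ and $\kappa=2^{-k}$. A \emph{level-$k$ climb} in $H$, from
$x$ and with radius $\rho$, returns a node $y\in B(x,\rho)$ with
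$f(y)-f(x)\ge\kappa\,d(x,y)$. It also returns one of two labels:
\textup{top}, meaning that $y$ is an $\epsilon$-local maximum of $H$, or
\textup{gain}, meaning that $f(y)-f(x)\ge\kappa\rho/4$.
\end{definition}

Nodes whose values are far from $f(x)$ are cheap to discard. We therefore
measure a ball by the weighted volume
\[
\vol_H(x,\rho)=\sum_{v\in B(x,\rho)}w_{x,\rho}(v),\qquad
w_{x,\rho}(v)=\frac{\rho^2}{\max\{\rho,|f(v)-f(x)|\}^2}.
\]
It lies between $1$ and $n$ and is unknown to the algorithm. Our goal is a
level-$k$ climb of cost $\lesssim\vol_H(x,\rho)^{1/\beta_k}$.

When discussing a single climb we normalize $f(x)=0$. The \emph{exit test} at
the current node $y$ tests $(x,y)$ with tolerance $\kappa\rho/8$. It returns
$y$ with label gain if the estimate is at least $3\kappa\rho/8$. If the climb
continues, and the move from $x$ to $y$ has slope $\kappa$, then
\begin{equation}\label{e:cont}
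0\le f(y)<\kappa\rho/2,\qquad d(x,y)<\rho/2 .
\end{equation}

A level-$0$ climb alternates plain steps and exit tests. By \eqref{e:cont}, its
steps start from distinct nodes of weight $1$, and there are at most $\rho$ of
them. Its cost is $O(\Delta\min\{\rho,\vol_H(x,\rho)\})$.

\subsection{Scanning a Ball}
A random warm start is affordable only where the sampled nodes lie close to
each other. The next lemma samples as densely as the local geometry allows.
Write $\mathcal B=B(x,\rho)$ and $w=w_{x,\rho}$. We use the conventions
$d(v,\emptyset)=\infty$ and $\max\emptyset=-\infty$.

\begin{lemma}\label{l:scan}
Let $M,C\ge1$ and $a\le\rho\lesssim a$, and let $g$ be a fixed, possibly
unknown, function on $\mathcal B$. Put $Q_\lambda=(M/C)(\lambda/\rho)^2$ and
$S_\rho=\{x\}$. A randomized procedure finds sets
$S_\lambda\subseteq\mathcal B$ for $\lambda=\rho/2,\rho/4,\dots,1$, and
estimates $f$ on them to within $a$. Except with probability $\delta/n^c$, for
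any prescribed constant $c$, the following hold.
\begin{enumerate}
\item[(i)] If $B(y,\lambda)\subseteq\mathcal B$,
$d(y,S_{2\lambda})\le2\lambda$ and $d(y,S_\lambda)>\lambda$, then
$w(B(y,\lambda))\le Q_\lambda$.
\item[(ii)] At most $Q_\lambda$ nodes $v$ of
\[
Z_\lambda=\{v\in\mathcal B:\ d(v,S_{2\lambda})\le3\lambda,\ |f(v)|\le\rho\}
\]
satisfy $g(v)>\max_{S_\lambda}g$.
\item[(iii)] If $\vol_H(x,\rho)\le M$, the cost is $\lesssim C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build sets $S(\lambda,b)$ for $b=2^J\rho,\dots,2\rho,\rho$, starting from
$S(\rho,b)=\{x\}$. Take the scales $\lambda$ in decreasing order. At scale
$\lambda$, draw fresh independent uniform variables $\xi_v\in[0,1]$, and put
$p=L/Q_\lambda$, where $L$ is a large multiple of $\log(n/\delta)$.

Now take $b$ in decreasing order. A node $v\in\mathcal B$ belongs to
$S(\lambda,b)$ if it is within distance $3\lambda$ of $S(2\lambda,b)$ and,
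except in the first round, it belongs to $S(\lambda,2b)$ and satisfies
\begin{equation}\label{e:filter}
\xi_v\,\max\{b,|\hat f(v)|-2b\}^2\le p\,b^2 .
\end{equation}
Here $\hat f(v)$ is its estimate from round $2b$. Each member of $S(\lambda,b)$
is estimated by a test of tolerance $ab/(\rho J)$ against a nearest member of
$S(2\lambda,b)$. The accumulated error is at most $ab/\rho\le b$. Finally, let
$S_\lambda=S(\lambda,\rho)$.

Call $v$ \emph{marked} if $\xi_v\le p\,w(v)$. A marked node always satisfies
\eqref{e:filter}, and $S(2\lambda,b)\supseteq S_{2\lambda}$ for all $b$. So
every marked node within distance $3\lambda$ of $S_{2\lambda}$ ends up in
$S_\lambda$. A set of weight more than $Q_\lambda$, fixed before the $\xi_v$
are drawn, contains a marked node except with probability $e^{-L}$. Applying
this to the balls $B(y,\lambda)$ gives (i). Applying it to the
$\lfloor Q_\lambda\rfloor+1$ nodes of $Z_\lambda$ with largest $g$, if there
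are that many, gives (ii).

Each test in round $b$ costs $\lesssim\lambda^2/b^2$, so the first round costs
$\lesssim1$. In later rounds we have
$\max\{b,|\hat f(v)|-2b\}\ge\max\{b,|f(v)|\}/5$. Hence \eqref{e:filter} implies
$\xi_v\le25p(b/\rho)^2w(v)$. By a Chernoff bound, $O(pM(b/\rho)^2+L)$ nodes
satisfy this, except with probability $e^{-L}$. The round therefore costs
$\lesssim pM\lambda^2/\rho^2+1\lesssim C$. There are $O(J^2)$ rounds in all.
\qed
\end{proof}

As with tests, only $n^{O(1)}$ scans are performed, so we may assume that all
of them succeed.

\subsection{The Recursive Algorithm}
After a scan, few nodes lie far above the best node found. A climb of half the
radius takes us into this small set. From then on, most nearby nodes are far
below the current one, so climbs of level $k-1$ meet small weighted volumes.

Let $k\ge1$ and $\rho=2^j$, and let $M\ge1$ be a guess for $\vol_H(x,\rho)$.
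Set
\[
C=M^{1/\beta_k},\qquad \gamma_j=\kappa\,(2-j/J),\qquad
a=\frac{\kappa\rho}{128J},\qquad g=f-\gamma_j\,d(x,\cdot).
\]
Let $t_0$ be the least power of two with $t_0\ge\max\{2,M^{1/3}/C\}$, and put
$\lambda_0=\rho/t_0$. Since $\beta_k\le6$, we have $t_0\le2C$.

\begin{algorithm}[ht]
\caption{$\textsc{Climb}_k(x,\rho,M)$}\label{a:climb}
After each move in lines 2, 3, 6 and 8, return the current node if it is
labeled top, and otherwise run the exit test.
\begin{algorithmic}[1]
\STATE If $\rho\le2C$, return the result of a level-$0$ climb.
\STATE Scan $\mathcal B$. Select from $\bigcup_\lambda S_\lambda$ with slope
$\gamma_j$, obtaining $x'$ and $\theta$.
\STATE $y\leftarrow\textsc{Climb}_k(x',\rho/2,M)$.
\LOOP
\IF{some $\lambda\in(\lambda_0,\rho/2]$ has $d(y,S_\lambda)>\lambda$}
\STATE For the largest such $\lambda$, update $y$ by a level-$(k-1)$ climb of
radius $\lambda$ in $H$.
\ELSE
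\STATE Explore from $y$, obtaining a set $A$. Update $y$ by a level-$(k-1)$
climb of radius $\lambda=\lambda_0$ in $H[A]$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

To \emph{explore} from $y$, start with $A=\{y\}$ and estimate $f$ to within $a$
at each node that joins $A$. A node $v\in A$ is \emph{expanded}, meaning that
all its neighbors in $H$ join $A$, if
\begin{equation}\label{e:expand}
d(y,v)<\lambda_0,\qquad\hat g(v)\ge\theta+4a,\qquad|\hat f(v)|\le3\rho/4 .
\end{equation}
All explorations within one call share a single run of Lemma~\ref{l:survey},
with $\sigma=\lambda_0$. The anchor is the current $y$, which is first tested
against $x$ with tolerance $a/2$. If the climb in line 8 returns a node that
was not expanded, we label it gain.

\begin{proposition}\label{p:climb}
For every $k\le K$, a level-$k$ climb can be performed at cost
$\lesssim\vol_H(x,\rho)^{1/\beta_k}$ without knowledge of the volume.
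\end{proposition}
\begin{proof}
We use induction on $k$; the case $k=0$ was treated above. For $k\ge1$ we prove
two claims by induction on $j$. First, for every $M$, Algorithm~\ref{a:climb}
is a level-$k$ climb whose total move has slope $\gamma_j$. Second, its cost is
$\lesssim C$ if $\vol_H(x,\rho)\le M$. Both claims are clear when $\rho\le2C$.
So let $\rho>2C$, which ensures $\lambda_0\ge1$.

\emph{Correctness.}
We have $\kappa\le\gamma_j<\gamma_{j-1}\le2\kappa$, and climbs of level $k-1$
have slope $2\kappa$. So $g$ never decreases. By \eqref{e:cont}, all balls used
in lines 3, 6 and 8 lie in $\mathcal B$.

If the loop is reached, line 3 has gained at least $\kappa\rho/8$ with slope
$\gamma_{j-1}$. This increases $g$ by at least
$(1-\gamma_j/\gamma_{j-1})\kappa\rho/8\ge\kappa\rho/(16J)$. Hence, throughout
the loop,
\begin{equation}\label{e:high}
g(y)\ge\theta+8a .
\end{equation}
Consider the node $y'$ returned in line 8. If it was expanded, a label top for
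$H[A]$ is also valid for $H$. If not, \eqref{e:high} shows that the first or
third condition in \eqref{e:expand} fails. In the first case the climb has
gained at least $2\kappa\lambda_0$. In the other case $f(y')>\rho/2$, and it
has gained at least $\rho/4$. Thus every pass of the loop either finds a local
maximum of $H$ or gains at least $\kappa\lambda/2$. This proves the first
claim.

\emph{Cost of lines 2 and 3.}
Suppose now that $\vol_H(x,\rho)\le M$. The scan costs $\lesssim C$. If line 3
is reached, \eqref{e:cont} holds at $x'$, so $w_{x',\rho/2}\le w$ and
$\vol_H(x',\rho/2)\le M$. Each call makes at most one recursive call of level
$k$, and there are at most $J+1$ radii. It therefore suffices to show that the
loop of a single call costs $\lesssim C$.

\emph{Volumes met in the loop.}
Fix $\lambda$ and put $t=\rho/\lambda$. Let $y_1,y_2,\dots$ be the starting
nodes of the passes with radius $\lambda$. Their values lie in
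$[0,\kappa\rho/2)$ and are $\kappa\lambda/2$ apart. So there are at most $t$
such passes, and for every node $v$,
\begin{equation}\label{e:once}
\sum_iw_{y_i,\lambda}(v)=O(1/\kappa).
\end{equation}
Let $U_\lambda=\{v\in Z_\lambda:g(v)>\theta+2a\}$. By \eqref{e:select} and
Lemma~\ref{l:scan}(ii), we have $|U_\lambda|\le Q_\lambda$. The choice of
$\lambda$ gives $d(y_i,S_{2\lambda})\le2\lambda$. Hence every
$v\in B(y_i,\lambda)$ with $|f(v)|\le\rho$ lies in $Z_\lambda$.

First let $\lambda>\lambda_0$, and take
$v\in B(y_i,\lambda)\setminus U_\lambda$. If $|f(v)|>\rho$, then
$|f(v)-f(y_i)|\ge|f(v)|/2$. Otherwise $w(v)=1$, and \eqref{e:high} gives
$f(y_i)-f(v)\ge6a-\lambda$, so $\max\{\lambda,|f(v)-f(y_i)|\}\ge3a$. In both
cases $w_{y_i,\lambda}(v)\lesssim w(v)/t^2$. Together with \eqref{e:once} and
Lemma~\ref{l:scan}(i), this gives
\[
\sum_i\vol_H(y_i,\lambda)\lesssim|U_\lambda|+t\cdot Q_\lambda/t^2
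\lesssim Q_\lambda .
\]
Now let $\lambda=\lambda_0$. By \eqref{e:expand}, every expanded node lies in
$U_{\lambda_0}$. So the union $A^*$ of all explored sets has at most
$(\Delta+1)Q_{\lambda_0}$ nodes. By \eqref{e:once}, the volumes of the climbs
in line 8 also sum to $\lesssim Q_{\lambda_0}$.

\emph{Cost of the inner climbs.}
Put $q=1/\beta_{k-1}\le1$. By the induction on $k$ and concavity, the climbs of
radius $\lambda$ have total cost
\[
\lesssim t^{1-q}Q_\lambda^q=t^{1-3q}(M/C)^q .
\]
If $k\le2$, then $q\ge1/3$, and this is at most $(M/C)^q=C$. If $k\ge3$, then
$q\le1/3$ and $t\le t_0\le2M^{1/3}/C$. The bound is then at most
$2M^{1/3}C^{2q-1}=2C$, because $M=C^{6-6q}$.

\emph{Cost of exploring.}
The graph $H[A^*]$ has at most $t_0$ components. Take nodes of $A^*$ at
pairwise distance at least $s$. If two of them share a component, each has at
least $s/2$ nodes of $A^*$ at distance less than $s/2$ from it. These
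neighborhoods are disjoint, so $P_s\le t_0+2|A^*|/s$. By Lemma~\ref{l:survey},
the explorations, anchors and exit tests together cost
\[
\lesssim t_0+\frac{Q_{\lambda_0}\lambda_0}{\rho^2}
=t_0+\frac{M}{Ct_0^3\rho}\le3C .
\]
This proves the second claim.

Finally, run Algorithm~\ref{a:climb} with $M=1,2,4,\dots$, and abandon a run
before it exceeds the cost bound just proved. Some run with
$M\le2\vol_H(x,\rho)$ finishes, and the costs form a geometric series. \qed
\end{proof}

\begin{proposition}\label{p:upper}
For every $K$ there is a constant $c$ such that every connected graph admits a
locally $(\epsilon,\delta)$-PAC algorithm with sample complexity at most
$c\,(\Delta\log(n/\delta))^c\,n^{1/\beta_K}\epsilon^{-2}$.
\end{proposition}
\begin{proof}
Test every node against a fixed node with tolerance $n^2$, at total cost at
most $1$. The node with the best estimate is within $2n^2$ of $\max f$. From
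it, run a level-$K$ climb of radius $2^J$. A gain of $2^{J-K}/4>2n^2$ is
impossible, so the climb returns a local maximum. Now apply
Proposition~\ref{p:climb} with $\vol\le n$, and Lemma~\ref{l:test}. \qed
\end{proof}

\section{A Matching Lower Bound}\label{s:lower}
Fix $k\ge1$ and an integer $\tau\ge2$. In this section, constants in $O(\cdot)$
and $\Omega(\cdot)$ depend only on $k$. Define
\[
C_0=1,\qquad C_1=\tau^{2^k},\qquad C_{j+1}^2=C_j^6/C_{j-1}^3,
\]
and put $t_j=C_j/C_{j-1}$, $m_j=C_jt_j$ and $W_j=C_jt_j^2$. For $j\le k+1$
these are integer powers of $\tau$. The recurrence gives
$t_{j+1}^2=C_jt_j^3$. Hence $4\le t_1\le t_2\le\cdots$ and $m_{j+1}=W_jm_j$.

Write $C_{j+1}^2=C_j^{\bar\beta_j}$. Then $\bar\beta_1=6$ and
$\bar\beta_j=6-6/\bar\beta_{j-1}$, so $\bar\beta_j$ decreases to $3+\sqrt3$.

\subsection{The Network}
We first build a directed acyclic graph out of \emph{blocks}. A block of level
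$j$ has one entry vertex and $m_{j+1}$ outgoing ports. A block of level $0$ is
a single vertex.

A block of level $j\ge1$ has $t_j$ layers. Each layer consists of $W_j$ blocks
of level $j-1$, indexed by $[t_j]\times[t_j]\times[C_j]$. In every layer but
the last, the $m_j$ ports of sub-block $(p,q,c)$ are joined bijectively to the
entries of the $m_j$ sub-blocks $(q,q',c')$ of the next layer. These arcs have
\emph{level} $j$ and \emph{length} $C_{j-1}$. The ports of the last layer are
the ports of the block. Its entry is that of sub-block $(1,1,1)$ in the first
layer. We delete the sub-blocks unreachable from the entry, all of which lie in
the first two layers.

Let $\mathcal D$ be a block of level $k$. By induction, a block of level $j$
has total arc length at most $jC_jm_{j+1}=jC_{j+1}^2$. Every path from its
entry to a port has $C_j$ vertices and length at most $jC_j$. All directed
paths from the entry of $\mathcal D$ to a vertex $v$ have the same length
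$\ell(v)$, and a block can be entered only at its entry.

Let $X$ be the random path that starts at the entry of $\mathcal D$ and leaves
each vertex by a uniformly random port, until no arc remains. The
\emph{address} of a vertex is the list $(i_1,\dots,i_k)$ of its layers at the
$k$ levels. The path $X$ contains exactly one vertex with each address.

Choose each $i_j$ uniformly from $[t_j-2]$, independently of each other and of
$X$. Let $z$ be the vertex of $X$ with this address. Let $Y$ follow $X$ up to
$z$ and then continue independently. The triples $(X,Y,z)$ and $(Y,X,z)$ have
the same law.

\begin{lemma}\label{l:hide}
Condition on $X$. A fixed block of level $j-1$ is entered by $Y$ after $z$ with
probability $O(1/(C_kt_j^2))$. A fixed vertex equals $z$ with probability
$O(1/C_k)$. The paths $X$ and $Y$ end at different vertices with probability at
least $1/2$.
\end{lemma}
\begin{proof}
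Start a walk in a block of level $l$, at a vertex with $i_h\le t_h-2$ for all
$h\le l$. The entry is such a vertex. We claim that the walk leaves by a
uniformly random port. This is clear for $l=0$. For $l\ge1$, by induction the
walk leaves each sub-block by a uniform port. So the next sub-block is uniform
among $m_l$ choices, and each later one is uniform among all $W_l$ in its
layer. This includes the last layer, which proves the claim. It also shows that
$Y$ ends where $X$ does with probability at most $1/W_k$.

Each address is chosen with probability at most $2^k/C_k$, which gives the
second assertion.

Now let $Q$ be a block of level $j-1$ that $Y$ enters after $z$. Let $l\ge j$
be the level of the smallest block containing both $Q$ and $z$. For a given
$l$, the layers $i_{l+1},\dots,i_k$ must match those of $Q$, which has
probability at most $2^kC_l/C_k$. Moreover, $Y$ must enter the block of level
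$l-1$ that contains $Q$. Distinguishing whether $z$ lies in the layer just
before it or in an earlier one, this has conditional probability at most
\[
\frac2{t_l}\cdot\frac1{m_l}+\frac1{W_l}=\frac3{C_lt_l^2}.
\]
Multiply the two bounds, sum over $l$, and use $t_l\ge t_j$. \qed
\end{proof}

We now turn $\mathcal D$ into a graph $G$ of maximum degree $3$. Let
$\Lambda=1+\lceil\log_2m_k\rceil$. Replace each arc of length $s$ by a path of
$3\Lambda s$ edges. At each vertex, merge the first $\Lambda$ edges of the
outgoing paths into a binary \emph{out-tree}, whose root has one child and
which has one leaf per arc. Merge the last $\Lambda$ edges of the incoming
paths into an \emph{in-tree} in the same way. This is possible because all in-
and out-degrees are at most $m_k$. Each arc keeps
$\Lambda(3s-2)\ge\Lambda s$ \emph{middle} edges of its own. The graph has at
most $1+3\Lambda kC_{k+1}^2$ nodes.

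\subsection{The Rewards}
For a block $Q\ne\mathcal D$, let $\mathrm{lift}(Q)$ be twice the difference in
$\ell$ between its entry and the entry of its parent. If $Q$ has level $j-1$,
then $0\le\mathrm{lift}(Q)\le2jC_j$. For $v\in\mathcal D$ define
\[
\phi_X(v)=-\ell(v)+\sum_{Q\ni v,\ Q\text{ visited by }X}\mathrm{lift}(Q).
\]
The sum telescopes, so $\phi_X\le\ell$, with equality on $X$. For an arc
$u\to v$ of length $s$, it follows that
\begin{equation}\label{e:arc}
\phi_X(v)-\phi_X(u)\ge s\ \text{ if }v\in X,\qquad
\phi_X(v)-\phi_X(u)\le-s\ \text{ if }v\notin X .
\end{equation}
For the second inequality, note that a block containing $v$ but not $u$ has $v$
as its entry, and so is not visited.

Extend $3\Lambda\phi_X$ to a function $F_X$ on $G$ by specifying its increments
in the direction of the arcs. An out-tree edge has increment $+1$ if it lies on
the route of $X$, and $-1$ otherwise. The in-tree edges of $v$ have increment
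$+1$ if $v\in X$, and $-1$ otherwise. The middle edges of an arc share the
remaining difference equally. By \eqref{e:arc}, their increment is at least $1$
if the arc ends on $X$, and at most $-1$ otherwise.

Every node other than the end of $X$ now has a neighbor that is higher by at
least $1$. On the route of $X$, and on the middle paths and in-trees that lead
to a vertex of $X$, this neighbor is one step forward. Everywhere else it is
one step back. So for $r=2\epsilon F_X$, the end of $X$ is the only
$\epsilon$-local maximum.

\begin{proposition}\label{p:lower}
For every fixed $k$ and all large $n$, some connected $n$-node graph of maximum
degree $3$ has $T(G,\epsilon)\ge n^{1/\bar\beta_k-o(1)}/\epsilon^2$ for all
$\epsilon\le n^{-1/4}$.
\end{proposition}
\begin{proof}
Take the largest $\tau$ with $1+3\Lambda kC_{k+1}^2\le n$. Then
\[
n^{1/\bar\beta_k-o(1)}\le C_k\le n^{1/\bar\beta_k}.
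\]
Pad $G$ to $n$ nodes with a path attached to the entry, along which $F_X$ falls
by $1$ per edge.

An arc with exactly one end in a block $Q$ of level $j-1$ has length at least
$C_{j-1}$. So $\mathrm{lift}(Q)$ contributes $O(t_j)$ to the increments of its
middle edges. It contributes nothing to any other edge. All increments are thus
$O(t_k)=o(n^{1/4})$. For large $n$, the edge means $\mu_X$ of $r=2\epsilon F_X$
therefore lie in $[-1/2,1/2]$.

For an edge $e$, let $V(e)$ consist of the root of its tree, or of the two ends
of its arc if it is a middle edge. For a padding edge let $V(e)=\emptyset$.
Define
\[
A_Y(e)=\mathbf 1\{z\in V(e)\}+\sum_Qt_{\mathrm{level}(Q)+1},
\]
where the sum runs over the blocks that meet $V(e)$ and that $Y$ enters after
$z$. Define $A_X$ in the same way. At most $2k$ blocks can occur in the sum, so
Lemma~\ref{l:hide} and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:moment}
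\mathbb E\big[A_Y(e)^2\mid X\big]=O(1/C_k).
\end{equation}

A block visited by exactly one of $X$ and $Y$ is entered after $z$. The tree
increments at a vertex can differ only if that vertex is $z$, or is entered
after $z$ by one of the paths. Hence
\[
|\mu_X(e)-\mu_Y(e)|\le c\,\epsilon\,\big(A_X(e)+A_Y(e)\big)
\]
for some $c=O(1)$. We can therefore choose $\nu(e)$ between $\mu_X(e)$ and
$\mu_Y(e)$ such that
\[
|\mu_X(e)-\nu(e)|\le c\,\epsilon A_Y(e),\qquad
|\mu_Y(e)-\nu(e)|\le c\,\epsilon A_X(e).
\]

Take a locally $(\epsilon,1/3)$-PAC algorithm that uses at most $T$ samples.
The numbers $N_{\mu_X}(e)$ depend only on $X$ and sum to at most $T$. By
\eqref{e:tv} and \eqref{e:moment},
\[
\mathbb E\,\TV(P_{\mu_X},P_\nu)^2=O(\epsilon^2T/C_k).
\]
By symmetry the same bound holds for $Y$, and so
$\mathbb E\,\TV(P_{\mu_X},P_{\mu_Y})^2=O(\epsilon^2T/C_k)$. When the two paths
end at different vertices, correctness forces
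$\TV(P_{\mu_X},P_{\mu_Y})\ge1/3$. This happens with probability at least $1/2$,
so $T=\Omega(C_k/\epsilon^2)$. \qed
\end{proof}

Both $\beta_K$ and $\bar\beta_k$ tend to $3+\sqrt3$. Letting $K$ and $k$ grow
slowly enough with $n$ in Propositions~\ref{p:upper} and~\ref{p:lower} proves
Theorem~\ref{t:main}.

\section{Discussion}\label{s:disc}
With noisy edge differences, finding a local maximum is almost as cheap as
checking one on planar networks. On the worst networks of bounded degree it is
more expensive by a factor $n^{(3-\sqrt3)/6\pm o(1)}$.

Several questions remain. First, our upper bound holds for every $\epsilon$,
but the lower bound needs $\epsilon$ to be polynomially small. We do not know
the full tradeoff between $n$ and $\epsilon$. Second, the recursion leaves a
factor $n^{o(1)}$ and a dependence on $\Delta$ and $\delta$ that we have not
optimized. Third, Theorem~\ref{t:main} concerns the worst graph. It would be
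interesting to find a graph parameter that determines the sample complexity of
each individual topology, starting with grids of dimension three and higher.

\end{document}
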